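# The Gap Between Capacity and the Cut-Set Bound in $L$-Layer $N$-Relay Symmetric Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a symmetric layered Gaussian network, a source reaches a destination through $L$ layers of $N$ relays, and all links between two adjacent layers have the same gain. For one layer, Niesen and Diggavi showed that the cut-set bound approximates the capacity within an additive constant and within a constant factor. We determine how these guarantees change with depth when the gain of each hop is arbitrary. As $L\to\infty$, the largest ratio of the cut-set bound to the capacity, over all $N$ and all gains, is $(1+o(1))L/\ln L$, and the largest difference is $L/(2e)+O(\ln L)$ nats. More generally, for every $c>0$ we find, within a factor $1+o(1)$, the smallest capacity of an $L$-layer network whose cut-set bound is at least $c$. When $N$ is also prescribed and $D=\min\{L,\ln N\}$ is large, the worst-case ratio and difference have orders $D/\ln D$ and $D$.

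## I. Introduction

The capacity of the Gaussian parallel relay network of Schein and Gallager [1] is unknown, but its symmetric version has a very good approximation. Niesen and Diggavi [2] proved that bursty amplify-and-forward comes within 1.8 bits, and within a factor 14, of the cut-set bound, for any gains and any number of relays. Thakor and Abbas [3] proposed extending this result to several layers of relays. They derived cut-set type bounds for two layers and observed that correlation between layers does not improve them. They left open the bounds for general depth and the size of the gap to achievable rates, in the hope that small additive and multiplicative gaps would persist.

For $L$ layers of $N$ relays, the results of Avestimehr, Diggavi and Tse [4] give an additive gap $O(NL)$ and a multiplicative gap $O(N^2)$. Every cut has rank at most $L+1$, so [5, Theorem 1] improves the additive gap to $O(L\ln N)$ for $N\ge2$. Multihop amplify-and-forward is analyzed in [6], [7]. In the other direction, the additive gap of general Gaussian networks can be linear in the number of nodes [8], [9], and no computable estimate has a better order [10]. Those lower bounds use specially constructed networks and do not apply to symmetric layered ones.

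In this paper we determine both worst-case gaps of the symmetric layered network. Over all widths and gains, the multiplicative gap is asymptotic to $L/\ln L$ and the additive gap to $L/(2e)$ nats. These are two features of an explicit curve, which gives the asymptotically smallest capacity at each level of the cut-set bound. For a prescribed width, the same orders hold with $L$ replaced by $\min\{L,\ln N\}$. Hence either guarantee of [2] holds with a uniform constant, for all gains, exactly when the depth or the width is bounded. These are worst-case statements; we do not determine the capacity of each individual network.

The achievable scheme forwards many analog words in parallel and removes the noise from one word at a time. The converse holds for arbitrary block codes. It shows that a wide layer with a weak input is close, in relative entropy, to a linear Gaussian channel once some nearly useless side information is revealed. The power constraints then limit the number of signal directions that survive all the layers.

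Section II gives the model and recalls the one-layer result. Section III derives the bounds and ends with the main results, Theorems 2–4. Section IV concludes. The Gaussian approximation of a layer is proved in the appendices.

## II. Network Model

There are $H=L+1$ hops. Layer $0$ is the source, layer $H$ is the destination, and the widths are $N_0=N_H=1$ and $N_1=\dots=N_L=N$. In a block of length $n$, node $i$ of layer $l$ sends $X_{li}\in\mathbb R^n$ with $|X_{li}|^2\le n$. Node $j$ of layer $l$ receives

$$Y_{lj}=S_l+Z_{lj},\qquad S_l=\sqrt{r_l}\sum_i X_{l-1,i}.$$

The gains $r_1,\dots,r_H$ are arbitrary positive numbers, and the $Z_{lj}$ are independent standard Gaussian vectors. Each relay sends an arbitrary measurable function of its received block. As in [2], [3], delays can be ignored because the network is layered. A constraint on expected energy gives the same capacity $C$ [10, Lemma 3].

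Rates are in nats. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\operatorname{avg}_j$ for an average over a layer, and $\mathrm{KL}$ for relative entropy. The letter $G$, with any decoration, is a fresh standard Gaussian vector. Constants in $O(\cdot)$ are absolute.

Put $P_l=N_{l-1}^2r_l$, so that $S_l=\sqrt{P_l}\operatorname{avg}_iX_{l-1,i}$. A *window* is an interval of hops $[a,b]$ with $1\le a\le b\le H$. Its length and weight are

$$m=b-a+1,\qquad w_{ab}=N_bP_aP_{a+1}\cdots P_b.$$

The cut-set bound [11] is

$$C\le\overline C=\sup\min_\Omega I(X_\Omega;Y_{\Omega^c}\mid X_{\Omega^c}).$$

Here $\Omega$ contains the source but not the destination, and the supremum is over single-letter input laws with power at most one at each node.

**Theorem 1** ([2, Corollary 3 and its proof]). *If $L=1$ and $N\ge2$, then $\overline C-C\le1.8\ln2$ and $\overline C\le14\,C$.*

## III. Bounds on the Capacity of the $L$-Layer $N$-Relay Gaussian Network

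### A. The cut-set bound

Fix a cut, and let $k_l$ be the number of nodes of layer $l$ in $\Omega^c$. Thus $k_0=0$ and $k_H=1$. Let $v_l$ be the least mean square error in linearly estimating $\operatorname{avg}_jX_{lj}$ from the inputs of these $k_l$ nodes. Subadditivity of entropy and the Gaussian maximum entropy bound give

$$2I(X_\Omega;Y_{\Omega^c}\mid X_{\Omega^c})\le\sum_{l=1}^H\ln(1+k_lP_lv_{l-1}).\tag{1}$$

Equality holds for centered Gaussian inputs that are independent across layers. The right side involves only second moments within layers. So correlation across layers is unnecessary at every depth, in agreement with [3].

**Lemma 1.** *For $0<\varepsilon\le1/2$,*

$$\min_{a\le b}m\ln\!\big(1+(1-\varepsilon)^3(\varepsilon^3w_{ab})^{1/m}\big)\le2\overline C\le\min_{a\le b}m\ln\!\big(1+w_{ab}^{1/m}\big).$$

*Proof.* For the upper bound, fix a window and an input law. Define $t_{a-1}=1,t_a,\dots,t_b=N_b$ by $P_lt_l/t_{l-1}=w_{ab}^{1/m}$. Put the layers before $a$ in $\Omega$ and the layers from $b$ onward in $\Omega^c$. For $a\le l<b$, put a uniformly random set of $k_l=\min\{N,\lfloor t_l\rfloor\}$ nodes in $\Omega^c$.

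Suppose $N$ numbers have mean $\mu$ and empirical variance $v$. Sample $k$ of them without replacement, and estimate $\mu$ by their sum divided by $k+1$. The mean square error is at most

$$\frac{\mu^2+kv}{(k+1)^2}\le\frac{\mu^2+v}{k+1}.$$

Also $v_l=0$ when $k_l=N$. Hence $\mathbb Ev_l\le1/t_l$ for $a-1\le l<b$. The terms of (1) outside the window vanish, and Jensen's inequality gives the upper bound.

For the lower bound, take independent Gaussian layers with unit variances and correlation $\varepsilon$ within each layer. Then $v_0=1$, and for a relay layer

$$v_l=\frac{(N-k_l)(1-\varepsilon)(1+(N-1)\varepsilon)}{N^2(1+(k_l-1)\varepsilon)}\ge\frac{(1-k_l/N)(1-\varepsilon)}{k_l+1/\varepsilon}.$$

Given a cut, let $b$ be the first index with $k_b\ge\varepsilon N_b$. Let $a-1$ be the last index below $b$ with $k_{a-1}\le\varepsilon^{-2}$. Then $v_{a-1}\ge(1-\varepsilon)^3\varepsilon^2$, and $k_lv_l\ge(1-\varepsilon)^3$ for $a\le l<b$. Therefore

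$$\prod_{l=a}^bk_lP_lv_{l-1}\ge(1-\varepsilon)^{3m}\varepsilon^3w_{ab}.$$

Equality in (1) and convexity of $t\mapsto\ln(1+e^t)$ finish the proof. ∎

### B. An achievable rate

The first rate below is that of bursty amplify-and-forward. The second adds superposition coding with successive decoding [11], and its loss does not depend on the depth.

**Lemma 2.** *Let $0<\theta\le1$, $0<\varepsilon\le1/10$ and $\beta\ge1$. If $w_{ab}\ge e^\beta(\theta e^{4\varepsilon})^m$ for every window, then*

$$2C\ge\theta\big(\beta-\ln H-2\ln(1/\varepsilon)\big),\tag{2}$$

$$2C\ge\theta(1-3\varepsilon)\big(\beta-\ln\beta-6\ln(1/\varepsilon)-3\big).\tag{3}$$

*Proof.* We use a fraction $\theta$ of the block and independent Gaussian codebooks. It suffices to analyze the ideal system in which every decoding is correct, and to check that all rates and mean powers are strictly feasible. In the actual system, a node that would exceed its energy stays silent. The coding theorem, the law of large numbers and a union bound show that the two systems agree with probability tending to one.

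*Forwarding.* Put $g_l=P_l/(\theta e^{3\varepsilon})$, so that $N_bg_a\cdots g_b\ge e^{\beta+\varepsilon m}$. Each node of layer $l-1$ holds a vector and sends it multiplied by $\sqrt{g_l/P_l}$. The power constraint holds strictly if the held vector has mean power at most $1+3\varepsilon$ per active coordinate.

Call layer $0$ a *checkpoint*. After a checkpoint $a-1$, put $\gamma_l=g_a\cdots g_l$, and let the next checkpoint be the first $b\ge a$ with $\gamma_b\ge1$. Since $N_H=1$, the destination is a checkpoint. A node between checkpoints holds what it receives. A node at checkpoint $b$ divides what it receives by $\sqrt{\gamma_b}$.

The average of the resulting vectors at $b$ equals the average held at $a-1$, plus independent Gaussian noise of variance

$$\sum_{l=a}^b\frac1{N_l\gamma_l}\le\nu:=\frac{e^{-\beta}}\varepsilon.$$

Each node at $b$ has this new average plus an independent Gaussian deviation of variance at most one. The deviations sum to zero over the layer, so there is none at the destination. A node between the two checkpoints holds power at most one plus the power of the new average.

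For (2), we may assume $H\nu\le\varepsilon$, since otherwise the bound is negative. Send one codeword of power $\varepsilon$. All held powers are at most $1+2\varepsilon$, and the final signal-to-noise ratio is at least $\varepsilon/(H\nu)$.

*Removing the noise.* For (3), put

$$K=\lceil4\varepsilon^{-3}\rceil,\qquad J=\lfloor\beta-\ln(5\beta)-6\ln(1/\varepsilon)\rfloor,\qquad\pi_i=\varepsilon e^{1-i}.$$

We may assume $J\ge1$. Since $K+1\le5\varepsilon^{-3}$,

$$(K+1)J\nu\le\varepsilon\pi_{J+1}.\tag{4}$$

Divide the active coordinates equally into $K$ data slots and one work slot. The source puts a sum of $J$ codewords in each data slot. Codeword $i$ has power $\pi_i-\pi_{i+1}$ and rate $(1-2\varepsilon)/2$.

The data slots are renewed in cyclic order, one every $J$ checkpoints. To start a renewal, each node replaces its work vector by its vector in the chosen slot, multiplied by $\sqrt e/\varepsilon$. It then sets the chosen slot to zero. At the $i$th following checkpoint, for $1\le i\le J$, each node does the following:

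1. It decodes codeword $i$ from its work vector and subtracts that codeword's contribution.
2. It multiplies the remaining work vector by $\sqrt e$.
3. It adds codeword $i$, at its original power, to the chosen slot.

All other slots are simply forwarded.

Any noise term is discarded within $(K+1)J$ checkpoints, and the work slot is never scaled down. By (4), the noise in each layer average has variance at most $\varepsilon\pi_{J+1}$ on the original scale of the codewords. When codeword $i$ is decoded, the power in the work slot has been multiplied by $e^i/\varepsilon^2=1/(\varepsilon\pi_{i+1})$. A node's deviation therefore has variance at most $\varepsilon\pi_{i+1}$ on the original scale. Treating later codewords as noise permits the rate

$$\frac12\ln\Big(1+\frac{e-1}{1+2\varepsilon}\Big)>\frac{1-2\varepsilon}2.$$

By the same estimate, the destination decodes all codewords successively. It uses the work slot for those not yet transferred.

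The held power is at most $1+2\varepsilon$ in a data slot. In the work slot it is at most $e/\varepsilon^2+e/\varepsilon+1\le4/\varepsilon^2$. The average over slots is at most $1+3\varepsilon$. The total rate is $\theta\frac K{K+1}J\frac{1-2\varepsilon}2$, which gives (3). ∎

### C. An upper bound below the cut-set bound

Put

$$\kappa=N^{1/40},\qquad\eta=1/\kappa,\qquad\tau=\kappa^3/N.$$

The next lemma describes one layer and is proved in Appendix B. Its errors per coordinate do not depend on $n$, which is essential because $n\to\infty$ with $N$ fixed.

**Lemma 3.** *Let $\kappa\ge2$ and $P\le\kappa$. Let $S\in\mathbb R^n$ be a bounded random vector, independent of the noises $Z_j$, and let $f_j:\mathbb R^n\to\mathbb R^n$ be measurable with $|f_j|^2\le nP$. Put*

$$\hat S=\operatorname{avg}_jf_j(S+Z_j)+\sqrt{\eta/N}\,G.$$

*Let $V,V'$ be observations of $S$ in fresh independent Gaussian noises of variance $\tau$. There exist an observation $O$ of $(f_j(S+Z_j))_j$ in fresh noise, a kernel $q$, and functions $\alpha,\mathbf B,\mathbf\Sigma$ of $T=(V,V',O)$ such that*

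$$\mathbb E|\mathbf B|^2\le nP,\qquad\mathbf\Sigma\succeq\mathbf B\mathbf B^{\mathsf T}+\eta\mathbf I,\tag{5}$$

$$\mathbb E\,\mathrm{KL}\big(\mathbb P_{O|S}\,\|\,q(\cdot|V)\big)=O(n/\kappa),\tag{6}$$

$$\mathbb E\,\mathrm{KL}\big(\mathbb P_{\hat S|S,T}\,\|\,\mathcal N(\alpha+\mathbf BS,\mathbf\Sigma/N)\big)=O(n/\kappa).\tag{7}$$

To apply this to the network, put $\tilde P_l=P_l$ for $2\le l\le L$ and $\tilde P_H=P_H/N$. Let $\bar P$ be the geometric mean of these $L$ numbers, and define

$$\Lambda_l=\Big(\frac L{l\bar P}\Big)^l\tilde P_2\cdots\tilde P_{l+1}\quad(1\le l\le L),\qquad\psi(y)=\ln(1+y)+\frac y{1+y}.$$

**Lemma 4.** *Suppose $\kappa\ge\max\{L,2\}$, and suppose $NP_1$ and all $\tilde P_l$ and $\Lambda_l$ are at most $\kappa$. Then for every $\delta>0$,*

$$2C\le\delta+\sup_z\mathbb E\,\psi\Big(\frac{\min\{w_{11},\,w_{1H}z^L\}}\delta\Big)+O(L/\kappa),\tag{8}$$

*where the supremum is over random variables $z\ge0$ with $\mathbb Ez\le1$.*

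*Proof.* Fix a code. Divide $S_H$ and the destination's observation by $\sqrt N$, so that the destination sees $Y=S_H+Z/\sqrt N$. We bound $2I(S_1;Y)/n$ by the right side of (8), for any law of $S_1$ with $|S_1|^2\le nP_1$. Fano's inequality then gives the lemma.

Apply Lemma 3 to layer $l$ with $S=S_l$ and $P=\tilde P_{l+1}$. This gives $T_l,q_l,\alpha_l,\mathbf B_l,\mathbf\Sigma_l$ and

$$\hat S_{l+1}=S_{l+1}+\sqrt{\eta/N}\,G_{l+1}.$$

These are auxiliary variables, and the network itself is unchanged.

*Step 1: a linear decomposition.* Step 2 will introduce a vector $\Xi$, which plays the role of the average observation in the first layer. Put $\hat S_1=\Xi$ and $A_l=\hat S_{l+1}-\mathbf B_l\hat S_l$. Start from $\mathbf M_0=\mathbf I$ and $\mu_0=0$. Let $\mathbf\Pi_l$ project onto the right singular vectors of $\mathbf B_l\mathbf M_{l-1}$ whose squared singular values exceed $\Lambda_l$. Set

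$$\mathbf M_l=\mathbf B_l\mathbf M_{l-1}(\mathbf I-\mathbf\Pi_l),\qquad\mu_l=A_l+\mathbf B_l\mu_{l-1}+\mathbf B_l\mathbf M_{l-1}\mathbf\Pi_l\Xi.$$

By induction, the $\mathbf\Pi_l$ are mutually orthogonal, $\mathbf M_l\mathbf\Pi_i=0$ for $i\le l$, and

$$\hat S_{l+1}=\mu_l+\mathbf M_l\Xi,\qquad\|\mathbf M_l\|_{\rm op}^2\le\kappa.\tag{9}$$

We give the decoder the transcript

$$\mathcal T=(T_1,A_1,\mathbf\Pi_1\Xi,\ \dots,\ T_L,A_L,\mathbf\Pi_L\Xi,\ Y).$$

Its first $l$ triples determine $\mu_l$ and $\mathbf M_l$.

*Step 2: a Gaussian reference law.* Define a law $\mathbb Q$ on the list

$$S_1,\ T_1,\ (\hat S_2,\Xi),\ T_2,\ \hat S_3,\ \dots,\ T_L,\ \hat S_H,\ Y.$$

The vector $S_1$ has its true law. The later entries have the following laws given their predecessors.

- $V_l,V_l'$ are independent $\mathcal N(\mu_{l-1},\tau\mathbf I)$, and $O_l\sim q_l(\cdot|V_l)$.
- $\Xi\sim\mathcal N(S_1,\mathbf I/N)$ and $A_1\sim\mathcal N(\alpha_1,(\mathbf\Sigma_1-\mathbf B_1\mathbf B_1^{\mathsf T})/N)$, independently.
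- $A_l\sim\mathcal N(\alpha_l,\mathbf\Sigma_l/N)$ for $l\ge2$.
- $Y\sim\mathcal N(\hat S_H,\mathbf I/N)$.

Under the true law $\mathbb P$, draw $\Xi$ from its $\mathbb Q$-conditional law given $(S_1,T_1,\hat S_2)$, using fresh randomness. We claim that

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=O(nL/\kappa).\tag{10}$$

Use the chain rule. By convexity, the terms for $T_l$ and $\hat S_{l+1}$ can only increase if we also condition on $S_l$. Given $S_l$, this pair is independent of the earlier entries under $\mathbb P$.

For $l=1$, the pair $V_1,V_1'$ costs at most $nP_1/\tau\le n/\kappa^2$. The vectors $O_1$ and $\hat S_2$ cost $O(n/\kappa)$ by (6) and (7), and $\Xi$ costs nothing. In particular, the law of $\sqrt N(\Xi-S_1)$ has relative entropy $O(n)$ from the standard Gaussian. Fact (F1) of Appendix A gives $\mathbb E|\Xi|^2=O(n\kappa/N)$.

For $l\ge2$, (9) shows that $V_l,V_l'$ cost

$$\mathbb E|S_l-\mu_{l-1}|^2/\tau=O\big(n\kappa^2/(N\tau)\big)=O(n/\kappa).$$

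The costs of $O_l$ and $\hat S_{l+1}$ are given by (6) and (7), except that $\mathbb Q$ has $\mathbf B_l\hat S_l$ in place of $\mathbf B_lS_l$ in the mean. The difference $\hat S_l-S_l$ is centered and independent of $(S_l,T_l,\hat S_{l+1})$. Also $\mathbf B_l^{\mathsf T}\mathbf\Sigma_l^{-1}\mathbf B_l\preceq\mathbf I$ by (5). So this change adds at most $n\eta/2$. Finally, conditioning on $S_H$ shows that $Y$ costs at most $n\eta/2$. This proves (10).

*Step 3: the information in the transcript.* Under $\mathbb Q$, the likelihood $Q(\mathcal T|s)$ is defined for every value $s\in\mathbb R^n$ of $S_1$. The factors for $T_l$ and $A_l$ do not involve $s$. Each $\mathbf\Pi_l$ is determined by earlier entries of $\mathcal T$ and is orthogonal to the earlier projections. Hence the unrevealed part of $\Xi-s$ remains Gaussian with variance $1/N$.

It follows that $\mathbf\Pi_l\Xi$ has conditional law $\mathcal N(\mathbf\Pi_ls,\mathbf\Pi_l/N)$, and $Y$ has conditional law $\mathcal N(\mu_L+\mathbf M_Ls,(\mathbf I+\mathbf M_L\mathbf M_L^{\mathsf T})/N)$. Therefore

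$$\ln\frac{Q(\mathcal T|s)}{Q(\mathcal T|S_1)}=\langle\xi,s-S_1\rangle-\tfrac12(s-S_1)^{\mathsf T}\mathbf J(s-S_1),$$

where $\xi$ is a function of $(\mathcal T,S_1)$ and

$$\mathbf J=N\sum_l\mathbf\Pi_l+N\mathbf M_L^{\mathsf T}(\mathbf I+\mathbf M_L\mathbf M_L^{\mathsf T})^{-1}\mathbf M_L.$$

Put $t=P_1/\delta$ and $R=S_1+\sqrt t\,G_0$, so that $I(S_1;R)\le n\delta/2$. Let $Q'(\mathcal T|R)$ be the average of $Q(\mathcal T|s)$ over $s\sim\mathcal N(R,t\mathbf I)$. A Gaussian integral gives

$$2\ln\frac{Q(\mathcal T|S_1)}{Q'(\mathcal T|R)}=\ln\det(\mathbf I+t\mathbf J)+|G_0|^2-\big|(\mathbf I+t\mathbf J)^{-1/2}(G_0+\sqrt t\,\xi)\big|^2.$$

Under $\mathbb P$, the vector $G_0$ is independent of $(\mathcal T,S_1)$. The mean of the right side over $G_0$ is thus at most $\operatorname{tr}\psi(t\mathbf J)$. Using $Q'$ as a reference law for $I(S_1;\mathcal T|R)$, we obtain

$$2I(S_1;Y)\le n\delta+2\,\mathrm{KL}(\mathbb P\|\mathbb Q)+\mathbb E_{\mathbb P}\operatorname{tr}\psi(t\mathbf J).\tag{11}$$

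*Step 4: the eigenvalues of $\mathbf J$.* Let $\sigma_i(\cdot)$ denote squared singular values in decreasing order. For square matrices,

$$\sum_{i:\,\sigma_i(\mathbf M)>0}\frac{\sigma_i(\mathbf{BM})}{\sigma_i(\mathbf M)}\le|\mathbf B|^2.\tag{12}$$

For invertible $\mathbf M$, write $|\mathbf B|^2=\operatorname{tr}[(\mathbf{BM})^{\mathsf T}\mathbf{BM}(\mathbf M^{\mathsf T}\mathbf M)^{-1}]$. The trace of a product of two symmetric matrices is at least the sum of products of their oppositely ordered eigenvalues, which gives (12). The singular case follows by continuity.

We can therefore follow the squared singular values of the $\mathbf M_l$ with $n$ labels, each starting at value one. At step $l$, the value of label $i$ is multiplied by some $p_l(i)\ge0$, where $\sum_ip_l(i)\le|\mathbf B_l|^2$. If the value exceeds $\Lambda_l$, the label is removed and its later multipliers are zero. Put

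$$z_i=\frac1L\sum_{l=1}^L\frac{p_l(i)}{\tilde P_{l+1}}.$$

By (5), $\mathbb E\sum_iz_i\le n$. The inequality of arithmetic and geometric means gives

$$p_1(i)\cdots p_l(i)\le\Lambda_l(\bar Pz_i)^l.$$

A removed label thus has $\bar Pz_i>1$, and it contributes the eigenvalue $N$ to $\mathbf J$. Any other label ends with a value $\sigma\le(\bar Pz_i)^L$, since $\Lambda_L=1$, and contributes $N\sigma/(1+\sigma)$. In both cases the eigenvalue of $t\mathbf J$ is at most

$$\frac{NP_1}\delta\min\{1,(\bar Pz_i)^L\}=\frac{\min\{w_{11},w_{1H}z_i^L\}}\delta.$$

Take $z=z_i$ with $i$ uniform, and apply (10) and (11). ∎

### D. The gaps

For an integer $h\ge2$ and $c>0$, write $u=2c/h$ and $x=e^u-1$, and define

$$\Phi_h(c)=\begin{cases}(1-e^{-u})\big(c+\tfrac12\ln h\big),&u\le1,\\[2pt]hx/(2e),&1<u\le\ln(1+e),\\[2pt]\tfrac12h\ln x,&u>\ln(1+e).\end{cases}$$

For $u\le1$ we have $1-e^{-u}\ge u/(1+u)$, and for $u>1$ we have $\Phi_h(c)\ge c/e$. In both cases,

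$$\Phi_h(c)\ge c\,\frac{\ln h}h.\tag{13}$$

**Lemma 5.** *Suppose $\overline C\ge c$. If $h\ge H$, then $C\ge(1-o(1))\Phi_h(c)$. If $h\ge\ln N$, then $C\ge(1/e-o(1))\Phi_h(c)$. Here $o(1)\to0$ as $h\to\infty$, uniformly in $c$ and the network.*

*Proof.* Lemma 1 gives $w_{ab}\ge(e^{2c/m}-1)^m$. In the three ranges of $u$, choose $(\theta_0,\beta)$ to be, respectively,

$$\big((1-e^{-u})h^{-1/h},\ 2c+\ln h-\ln(1+2c)\big),\qquad(x/e,\ h-1),\qquad(1,\ h\ln x).$$

In each case $\theta_0\le1$, $\beta\ge\ln h$ and $\theta_0\beta=(2-o(1))\Phi_h(c)$. Moreover,

$$(e^{2c/m}-1)^m\ge e^\beta\theta_0^m\qquad(1\le m\le h).$$

Indeed, $m\ln(e^{2c/m}-1)$ is concave in $m$, so only the endpoints need checking. The case $m=h$ is immediate. For $m=1$, use in the three ranges

$$e^{2c}-1\ge\frac{2c\,e^{2c}}{1+2c},\qquad e^h-1\ge e^{h-1},\qquad(1+x)^h-1\ge x^h.$$

If $h\ge H$, apply (3) with $\varepsilon=1/\ln h$ and $\theta=\theta_0e^{-4\varepsilon}$.

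If $h\ge\ln N$, split any window into $k=\lceil m/h\rceil$ windows of length at most $h$. Its weight is the product of their weights divided by $N^{k-1}\le e^m$. Hence $w_{ab}\ge e^\beta(\theta_0/e)^m$, and (3) applies with $\theta=\theta_0e^{-1-4\varepsilon}$. ∎

For a matching upper bound, we make every window that starts at the source nearly tight in Lemma 1. Given $c>0$ and $0<\varepsilon\le1/2$, define the gains by

$$\omega_m=\varepsilon^{-3}\Big(\frac{e^{2c/m}-1}{(1-\varepsilon)^3}\Big)^m,\qquad NP_1=\omega_1,\qquad\tilde P_l=\frac{\omega_l}{\omega_{l-1}}\quad(2\le l\le H).\tag{14}$$

From now on $u=2c/H$ and $x=e^u-1$.

**Lemma 6.** *There is an absolute constant $K_0$ such that, if $\ln N\ge K_0(H+c+\ln(1/\varepsilon))$, the network (14) has $\overline C\ge c$ and*

$$2C\le x+x\,e^{O(\varepsilon+L^{-1}\ln(1/\varepsilon))}\Big(2+\max_{0\le s\le\beta}se^{-s/L}\Big)+O(L/\kappa),\tag{15}$$

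*where $\beta\le2c+\ln H+O(\ln(1/\varepsilon))$. If $x\ge e$, then also*

$$2C\le H\ln x+O\big(\varepsilon H+\ln(1/\varepsilon)+L/\kappa\big).\tag{16}$$

*Proof.* We have $w_{1b}=\omega_b$, and $w_{ab}=N\omega_b/\omega_{a-1}$ for $a\ge2$. Put $A=H+c+\ln(1/\varepsilon)$. The inequalities $y\le e^y-1\le ye^y$ and $0\le m\ln(H/m)\le H$ give

$$\omega_m=u^me^{O(A)}\qquad(1\le m\le H).$$

So $\omega_{b-a+1}\omega_{a-1}/\omega_b$, $NP_1$, $\tilde P_l$ and $\Lambda_l$ are all at most $e^{O(A)}$. For large $K_0$, every window therefore has $w_{ab}\ge\omega_m$, and Lemma 1 gives $\overline C\ge c$. The hypotheses of Lemma 4 also hold.

For (15), take $\delta=x$, and put $\beta=\ln(\omega_1/x)$ and $y_0=(\omega_H/x)^{1/L}$. The bound on $\beta$ follows from $1\le(e^{Hu}-1)/(e^u-1)\le He^{2c}$. Also $y_0=xe^{O(\varepsilon+L^{-1}\ln(1/\varepsilon))}$. For all $y\ge0$,

$$\psi(\min\{e^\beta,y^L\})\le y\Big(2+\max_{0\le s\le\beta}se^{-s/L}\Big).$$

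For $y\le1$, this follows from $\psi(y^L)\le2y$. For $y>1$, take $s=\min\{\beta,L\ln y\}$ and use $\psi(e^s)\le2+s$ and $y\ge e^{s/L}$. Substituting $y=y_0z$ in (8) proves (15).

If $x\ge e$, then $\ln\omega_H\ge L$, and so

$$\psi(\omega_Hz^L)\le2+\max\{0,\ln(\omega_Hz^L)\}\le2+\ln\omega_H+L(z-1).$$

Taking $\delta=1$ in (8) proves (16). ∎

We can now state the main results. The first determines how much capacity a given cut-set bound guarantees.

**Theorem 2.** *As $L\to\infty$, uniformly in $c>0$,*

$$\inf\{C:\ \overline C\ge c\}=(1+o(1))\,\Phi_{L+1}(c),$$

*where the infimum is over all $N$ and all gains of the $L$-layer symmetric network.*

*Proof.* The lower bound is Lemma 5 with $h=H$. For the upper bound, use Lemma 6 with $\varepsilon=1/\ln H$, and take $N$ so large that $L/\kappa\le\Phi_H(c)/H$.

If $u\le1$, the function $se^{-s/H}$ increases on $[0,2c]$ and is at most $se^{-u}$ for $s\ge2c$. The maximum in (15) is therefore at most $(1+o(1))(2c+\ln H)e^{-u}$. Since $xe^{-u}=1-e^{-u}$, this gives the claim.

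If $1<u\le\ln(1+e)$, bound the maximum in (15) by $L/e$. If $u>\ln(1+e)$, use (16). ∎

**Theorem 3.** *As $L\to\infty$, with suprema over all $N$ and all gains,*

$$\sup\frac{\overline C}C=(1+o(1))\frac L{\ln L},\qquad\sup\,(\overline C-C)=\frac L{2e}+O(\ln L).$$

*Proof.* The upper bound on the ratio follows from Theorem 2 and (13). The lower bound follows from Theorem 2 at $c=1/2$, where $\Phi_H(c)=(1+o(1))\,c\ln H/H$.

For the difference, put $c=\overline C$. We may assume $c\ge1$. With $\theta=1-e^{-u}$, Lemma 1 gives

$$w_{ab}\ge e^{2c}(1-e^{-2c/m})^m\ge e^{2c}\theta^m.$$

Apply (2) with $\varepsilon=1/(10H)$ and $\beta=2c-1$ to get

$$\overline C-C\le ce^{-2c/H}+O(\ln H)\le\frac H{2e}+O(\ln H).$$

Conversely, Lemma 6 with $c=H/2$ and $\varepsilon=1/H$ gives a network with $2\overline C\ge H$ and $2C\le(1-1/e)L+O(\ln H)$. ∎

**Theorem 4.** *Let $D=\min\{L,\ln N\}$. There are absolute constants $K_1$ and $D_0$ such that, whenever $D\ge D_0$, the suprema over the gains satisfy*

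$$\frac D{K_1\ln D}\le\sup\frac{\overline C}C\le\frac{K_1D}{\ln D},\qquad\frac D{K_1}\le\sup\,(\overline C-C)\le K_1D.$$

*For $D<D_0$, both suprema are bounded by an absolute constant.*

*Proof.* Let $h$ be the larger of $\lceil D\rceil+1$ and a large absolute constant. Then $h\ge H$ or $h\ge\ln N$, so Lemma 5 and (13) give $\overline C/C=O(h/\ln h)$.

The proof of Theorem 3 gives $\overline C-C=O(L)$. Decode-and-forward achieves $\min_l\frac12\ln(1+P_l)$, so the windows of length one give $\overline C-C\le\frac12\ln N$. This proves all the upper bounds.

For the lower bounds, let $L'=\lfloor\gamma D\rfloor$ for a small absolute constant $\gamma>0$. Use (14) with $L'$ layers, $\varepsilon=1/(L'+1)$, and either $c=1/2$ or $c=(L'+1)/2$. The hypothesis of Lemma 6 holds, and $L'/\kappa\le De^{-D/40}$. By (15), the first choice has $C=O(\ln D/D)$, and the second has $\overline C-C\ge L'/(2e)-O(\ln D)$.

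Now place $L-L'$ further layers in front, keeping the values $P_l$ of the existing hops. Give the new hops gains so large that Lemma 1 still yields $\overline C\ge c$. The capacity bounds remain valid by data processing, because the proof of Lemma 4 allows any law of $S_1$. ∎

**Remark.** For fixed $c$ and $\varepsilon$, the network (14) has $P_1$ of order $1/N$ and $\tilde P_l$ of order $1/l$. Its relays hear mostly noise. A signal direction survives only if the relays concentrate their power on it, and they can afford this for about $n/L$ directions. The first hop can put only $O(\ln L)$ nats into each of these directions on average. The cut-set bound does not detect this conflict, because each cut is evaluated separately.

## IV. Conclusion and Future Directions

We found the worst-case additive and multiplicative gaps between the capacity and the cut-set bound of symmetric layered Gaussian networks. The leading constants are exact as the depth grows with unrestricted width, and the orders are exact for every width and depth.

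Three questions remain. The first is to find an expression within a constant factor of the capacity of each individual network; by Theorem 4, it cannot be the cut-set bound. The second is to find the leading constants when $L$ is comparable to $\ln N$ or larger. The third is to allow unequal gains within a hop.

## Appendix A: Two Estimates for Gaussian Smoothing

We use three standard facts.

**(F1)** [12] A law on $\mathbb R^n$ with relative entropy $k$ from the standard Gaussian can be coupled to that Gaussian with mean square distance at most $2k$. In particular, its mean has squared norm at most $2k$.

**(F2)** [13] Let $U$ have a smooth positive density $p$, let $\rho=\nabla\ln p(U)$, and let $\mathbf A\succeq\eta\mathbf I$. The Gaussian logarithmic Sobolev inequality gives

$$\mathrm{KL}(p\,\|\,\mathcal N(\mu,\mathbf A))\le\mathbb E|\mathbf A\rho+U-\mu|^2/(2\eta).$$

**(F3)** [14], [15] Let $X$ be bounded, $O=X+G/\sqrt\lambda$ and $\mathbf\Gamma=\operatorname{Cov}(X|O)$. Then

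$$\frac d{d\lambda}I(X;O)=\frac12\mathbb E\operatorname{tr}\mathbf\Gamma,\qquad\frac d{d\lambda}\mathbb E\operatorname{tr}\mathbf\Gamma=-\mathbb E|\mathbf\Gamma|^2.$$

The same holds conditionally on side information independent of $G$.

In the next two lemmas, $\tau$ is any number in $(0,1/4]$, $Z$ is standard Gaussian, and $V=s+\sqrt\tau\,G$.

**Lemma 7.** *Let $g:\mathbb R^n\to\mathbb R^n$ be bounded and measurable, and let $F(s)=\mathbb Eg(s+Z)$. There are maps $\alpha(\cdot)$ and $\mathbf B(\cdot)$, determined by $g$ and $\tau$, such that for every $s$, with $\sigma^2=\mathbb E|g(s+Z)|^2$,*

$$\mathbb E|F(s)-\alpha(V)-\mathbf B(V)s|^2\le\tau^2\sigma^2,$$

$$\mathbb E|\mathbf B(V)-\nabla F(s)|^2\le2\tau\sigma^2,\qquad|\nabla F(s)|^2\le\mathbb E|\mathbf B(V)|^2\le\sigma^2.$$

*Proof.* Put $\tilde F(v)=\mathbb Eg(v+\sqrt{1-\tau}\,Z)$, and define

$$\mathbf B(v)=\nabla\tilde F(v),\qquad\alpha(v)=\tilde F(v)-\mathbf B(v)v+\tau\sum_i\partial_i^2\tilde F(v).$$

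Expand $g(s+\cdot)=\sum_kg_k$ into Hermite components, and let $e_k=\mathbb E|g_k(Z)|^2$. Then $\sum_ke_k=\sigma^2$, $g_0=F(s)$ and $g_1(z)=\nabla F(s)z$.

Mehler's formula gives $\tilde F(V)=\sum_k\tau^{k/2}g_k(G)$. The Ornstein–Uhlenbeck generator multiplies $g_k$ by $-k$, so

$$\alpha(V)+\mathbf B(V)s=\sum_k(1-k)\tau^{k/2}g_k(G).$$

The three expectations in the lemma are therefore

$$\sum_{k\ge2}(k-1)^2\tau^ke_k,\qquad\sum_{k\ge2}k\tau^{k-1}e_k,\qquad\sum_{k\ge1}k\tau^{k-1}e_k.$$

Since $\tau\le1/4$ and $|\nabla F(s)|^2=e_1$, the bounds follow. ∎

The next proof uses optimal transport, which was applied to relay converses in [16].

**Lemma 8.** *Let $O=f(s+Z)+G'/\sqrt\lambda$ with $f$ bounded. Let $q(\cdot|v)$ be the density of $f(v+\sqrt{1-\tau}\,Z)+G'/\sqrt\lambda$. For every $s$,*

$$\mathbb E\,\mathrm{KL}(\mathbb P_O\,\|\,q(\cdot|V))\le4\tau I(Z;O).$$

*Proof.* Write $I=I(Z;O)$. Apply (F1) conditionally on $O$. This gives a standard Gaussian $Z^*$, independent of $O$, with $\mathbb E|Z-Z^*|^2\le2I$. Put

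$$W=s+\tau Z+\sqrt{\tau(1-\tau)}\,G'',\qquad W^*=s+\tau Z^*+\sqrt{\tau(1-\tau)}\,G''.$$

Then $(O,W^*)$ has the law of $(O,V)$, and $\mathbb E|W-W^*|^2\le2\tau^2I$. Also $s+Z=W+\sqrt{1-\tau}\,Z'$, with $Z'$ standard Gaussian and independent of $W$. Thus $q(\cdot|W)$ is the conditional density of $O$ given $W$. Since $I(W;O)\ge0$, the quantity to be bounded is at most

$$\mathbb E[\ln q(O|W)-\ln q(O|W^*)].\tag{17}$$

The function $v\mapsto\ln q(o|v)+|v|^2/(2(1-\tau))$ is a logarithmic Laplace transform, so it is convex. Moreover,

$$\nabla_v\ln q(O|W)=\mathbb E[Z'|O,W]/\sqrt{1-\tau}.$$

By (F1), this gradient has mean square at most $2I(Z';O|W)/(1-\tau)\le2I/(1-\tau)$. Convexity and Cauchy–Schwarz bound (17) by

$$\frac{2\tau I}{\sqrt{1-\tau}}+\frac{\tau^2I}{1-\tau}\le4\tau I.\qquad∎$$

## Appendix B: Proof of Lemma 3

We control covariances by conditioning on weak Gaussian observations, an idea from stochastic localization [17]. We then pass from a Stein identity to relative entropy, in the spirit of [18].

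Recall that $N=\kappa^{40}$, $\eta=\kappa^{-1}$, $\tau=\kappa^{-37}$ and $P\le\kappa$. Put $\lambda_0=\kappa^{-5}$ and $\lambda'=\kappa^{-14}$. For a random vector or matrix $A$, write $\mathcal E(A)=\mathbb E|A|^2/n$.

*Step 1: the side information.* Let $X_j=f_j(S+Z_j)$, and put

$$O_j=X_j+G_j/\sqrt\lambda,\qquad O_j'=X_j+G_j'/\sqrt{\lambda'},\qquad O=(O_j)_j.$$

The vectors $O_j'$ are used only in the analysis. Let $q_j$ be the kernel of Lemma 8 for $f_j$. Since $I(Z_j;O_j|S)\le\lambda nP/2$,

$$I(S;O_j|V)\le\mathbb E\,\mathrm{KL}(\mathbb P_{O_j|S}\,\|\,q_j(\cdot|V))\le2\tau\lambda nP.\tag{18}$$

The $O_j$ are independent given $S$. With $q=\prod_jq_j$, summing (18) proves (6) for every $\lambda\le2\lambda_0$.

Denote the conditional mean and covariance of $X_j$ as follows.

| Given | Mean | Covariance |
|---|---|---|
| $S,O_j$ | $m_j$ | $\mathbf\Gamma_j$ |
| $S,O_j,O_j'$ | $m_j'$ | $\mathbf\Gamma_j'$ |
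| $V,O_j$ | $\hat m_j$ | $\hat{\mathbf\Gamma}_j$ |

Put $\Delta_j=m_j-\hat m_j$. We have $I(S;O_j|V)=I(X_j;O_j|V)-I(X_j;O_j|S)$. Hence (F3) and (18) give

$$\int_0^{2\lambda_0}\mathcal E(\Delta_j)\,d\lambda\le8\tau\lambda_0P.$$

The pair $(O_j,O_j')$ is equivalent to one observation with parameter $\lambda+\lambda'$. The minimum mean square error decreases in $\lambda$ and is at most $nP$. Together with (F3), this gives

$$\int_{\lambda_0}^{2\lambda_0}\mathcal E(m_j'-m_j)\,d\lambda\le\lambda'P,\qquad\int_{\lambda_0}^{2\lambda_0}\big(\mathcal E(\mathbf\Gamma_j')+\mathcal E(\hat{\mathbf\Gamma}_j)\big)\,d\lambda\le2P.$$

By Markov's inequality, we can fix one $\lambda\in[\lambda_0,2\lambda_0]$ for which

$$\begin{gathered}\operatorname{avg}_j\mathcal E(\Delta_j)=O(\kappa^{-36}),\qquad\operatorname{avg}_j\mathcal E(m_j'-m_j)=O(\kappa^{-8}),\\\operatorname{avg}_j\big(\mathcal E(\mathbf\Gamma_j')+\mathcal E(\hat{\mathbf\Gamma}_j)\big)=O(\kappa^6).\end{gathered}\tag{19}$$

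*Step 2: the mean.* Regard $\hat m_j$ as a function of $(v,o)$, and define

$$g_v(y)=\operatorname{avg}_j\Big(f_j(y)-\mathbb E\,\hat m_j\big(v,f_j(y)+G/\sqrt\lambda\big)\Big),\qquad F_v(s)=\mathbb Eg_v(s+Z).$$

Then $F_V(S)=\operatorname{avg}_j\mathbb E[\Delta_j|S,V]$. By Jensen's inequality,

$$\mathbb E|g_V(S+Z)|^2\le\operatorname{avg}_j\mathbb E|X_j-\hat m_j|^2\le nP.$$

Condition on $(S,V)$, and apply Lemma 7 to $g_V$ with the second observation $V'$. This gives functions $\alpha_0,\mathbf B$ of $(V,V')$. With $\tilde{\mathbf B}=\nabla F_V(S)$, they satisfy

$$\mathcal E(F_V(S)-\alpha_0-\mathbf BS)\le\tau^2P,\qquad\mathcal E(\mathbf B-\tilde{\mathbf B})\le2\tau P,\qquad\mathcal E(\tilde{\mathbf B})\le\mathcal E(\mathbf B)\le P.\tag{20}$$

Set

$$\alpha=\alpha_0+\operatorname{avg}_j\hat m_j,\qquad\mu=\sqrt N(\alpha+\mathbf BS),\qquad m'=N^{-1/2}\sum_jm_j'.$$

Then

$$m'-\mu=\frac1{\sqrt N}\sum_j(m_j'-m_j)+\frac1{\sqrt N}\sum_j\big(\Delta_j-\mathbb E[\Delta_j|S,V]\big)+\sqrt N\big(F_V(S)-\alpha_0-\mathbf BS\big).$$

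Given $(S,V)$, each sum has independent centered terms. So (19) and (20) give

$$\mathcal E(m'-\mu)=O(\kappa^{-8}).\tag{21}$$

*Step 3: the covariance.* Put

$$\hat{\mathbf\Gamma}=\operatorname{avg}_j\hat{\mathbf\Gamma}_j,\qquad\mathbf\Gamma'=\operatorname{avg}_j\mathbf\Gamma_j',\qquad\mathbf K=\operatorname{avg}_j\mathbb E[\mathbf\Gamma_j|S].$$

By conditional independence and (19), each of $\hat{\mathbf\Gamma}$ and $\mathbf\Gamma'$ differs from its conditional mean given $(S,V)$ by $O(\kappa^{-34})$ in $\mathcal E$.

The Jacobian of $\Delta_j$ with respect to $O_j$ is $\lambda(\mathbf\Gamma_j-\hat{\mathbf\Gamma}_j)$. Gaussian integration by parts and Bessel's inequality give

$$\big|\mathbb E[\mathbf\Gamma_j-\hat{\mathbf\Gamma}_j\mid S,V]\big|^2=\lambda^{-1}\big|\mathbb E[\Delta_jG_j^{\mathsf T}\mid S,V]\big|^2\le\lambda^{-1}\mathbb E\big[|\Delta_j|^2\mid S,V\big].$$

Next, $\mathbb E[\mathbf\Gamma_j-\mathbf\Gamma_j'|S]$ is the conditional covariance of $m_j'-m_j$. It lies between $0$ and $\mathbf I/\lambda$, because $O_j$ itself estimates $X_j$ with error covariance $\mathbf I/\lambda$. Its squared norm is therefore at most its trace divided by $\lambda$. Using (19), we conclude that

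$$\mathcal E(\hat{\mathbf\Gamma}-\mathbf K)=O(\kappa^{-31}),\qquad\mathcal E(\mathbf\Gamma'-\hat{\mathbf\Gamma})=O(\kappa^{-3}).\tag{22}$$

*Step 4: a Stein identity.* Let $M=N^{-1/2}\sum_jX_j$ and $U=\sqrt N\hat S=M+\sqrt\eta\,G$. Take a vector-valued test function $\varphi$, which may depend on $(S,T)$. Assume that it is smooth and compactly supported in $u$, that it and its gradient are bounded, and that $\mathbb E|\varphi(U)|^2=1$. Put $F(y)=\mathbb E_G\varphi(y+\sqrt\eta\,G)$.

For each $j$, consider

$$W_j=M+\frac{G_j'}{\sqrt{\lambda'N}}=\frac1{\sqrt N}\Big(O_j'+\sum_{i\ne j}X_i\Big).$$

The noise $G_j'$ is independent of $(S,T,M)$. After rescaling by $\sqrt\eta$, Lemma 7 applies with parameter $\tau'=1/(\lambda'N\eta)=\kappa^{-25}$. It gives functions $a_j,\mathbf D_j$ of $(S,T,W_j)$ with

$$\mathbb E|F(M)-a_j-\mathbf D_jM|^2\le\tau'^2,\qquad\mathbb E|\mathbf D_j-\nabla F(M)|^2\le\frac{2\tau'}\eta,\qquad\mathbb E|\nabla F(M)|^2\le\frac1\eta.$$

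Condition on $S$, $T$, $O_j'$ and $(X_i)_{i\ne j}$. Then $a_j$ and $\mathbf D_j$ are fixed, while $X_j$ has mean $m_j'$ and covariance $\mathbf\Gamma_j'$. Hence

$$\Big|\mathbb E\langle X_j-m_j',F(M)\rangle-N^{-1/2}\,\mathbb E\operatorname{tr}(\mathbf\Gamma_j'\mathbf D_j)\Big|\le\tau'\sqrt{nP}.$$

Summing over $j$ and dividing by $\sqrt N$ gives

$$\mathbb E\langle M-m',F(M)\rangle=\operatorname{avg}_j\mathbb E\operatorname{tr}(\mathbf\Gamma_j'\mathbf D_j)+O(\sqrt n\,\kappa^{-9/2}).$$

We make three replacements and bound each error by Cauchy–Schwarz.

- Replacing $\mathbf D_j$ by $\nabla F(M)$ costs $O(\sqrt n\,\kappa^{-9})$, by (19).
- Replacing $\mathbf\Gamma'$ by $\hat{\mathbf\Gamma}$ costs $O(\sqrt n\,\kappa^{-1})$, by (22).
- Replacing $m'$ by $\mu$ costs $O(\sqrt n\,\kappa^{-4})$, by (21).

Adding the identity $\mathbb E\langle\sqrt\eta\,G,\varphi(U)\rangle=\eta\,\mathbb E\operatorname{tr}\nabla\varphi(U)$, we obtain

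$$\mathbb E\langle U-\mu,\varphi(U)\rangle=\mathbb E\operatorname{tr}\big((\hat{\mathbf\Gamma}+\eta\mathbf I)\nabla\varphi(U)\big)+O(\sqrt n/\kappa).$$

Let $\rho$ be the gradient of the log-density of $U$ given $(S,T)$, evaluated at $U$. Integrate by parts and take the supremum over $\varphi$. Such test functions are dense in the unit sphere of $L^2$, so

$$\mathcal E\big((\hat{\mathbf\Gamma}+\eta\mathbf I)\rho+U-\mu\big)=O(\kappa^{-2}).$$

By (F2),

$$\mathbb E\,\mathrm{KL}\big(\mathbb P_{U|S,T}\,\|\,\mathcal N(\mu,\hat{\mathbf\Gamma}+\eta\mathbf I)\big)=O(n/\kappa).\tag{23}$$

*Step 5: the lower bound on the covariance.* Gaussian integration by parts gives

$$\tilde{\mathbf B}=\operatorname{avg}_j\mathbb E[(X_j-\hat m_j)Z_j^{\mathsf T}\mid S,V].$$

By Jensen's and Bessel's inequalities,

$$\tilde{\mathbf B}\tilde{\mathbf B}^{\mathsf T}\preceq\operatorname{avg}_j\mathbb E[(X_j-\hat m_j)(X_j-\hat m_j)^{\mathsf T}\mid S,V]=\mathbf K+\operatorname{avg}_j\mathbb E[\Delta_j\Delta_j^{\mathsf T}\mid S,V].$$

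Let $\mathbf R$ be the positive part of $\mathbf B\mathbf B^{\mathsf T}-\hat{\mathbf\Gamma}$. The trace of the positive part is monotone and subadditive, so

$$\operatorname{tr}\mathbf R\le|\mathbf B-\tilde{\mathbf B}|\big(|\mathbf B|+|\tilde{\mathbf B}|\big)+\sqrt n\,|\mathbf K-\hat{\mathbf\Gamma}|+\operatorname{avg}_j\mathbb E\big[|\Delta_j|^2\mid S,V\big].$$

By (19), (20) and (22), $\mathbb E\operatorname{tr}\mathbf R=O(n\kappa^{-15})$.

Set $\mathbf\Sigma=\hat{\mathbf\Gamma}+\mathbf R+\eta\mathbf I$. This is a function of $T$, and together with (20) it satisfies (5). Adding $\mathbf R$ to the reference covariance in (23) increases the relative entropy by at most $\operatorname{tr}\mathbf R/(2\eta)$. Dividing $U$ by $\sqrt N$ now gives (7). ∎
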